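\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cO}{{\cal O}}
\newcommand{\lam}{\lambda}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The Optimal Complexity of Proximal Subproblem Solvers\\ with a Constant Prox Stepsize}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The subproblem solver in Liang's stochastic proximal point method uses a single prox stepsize $\lam$ and samples gradients at the points that the proximal mapping returns. We ask how far a method with these two features can be accelerated. For minimizing $f+h$, where $f$ is $L$-smooth and $\mu$-strongly convex and $\kappa=L/\mu$, the optimal number of proximal evaluations is
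\[
\Theta\Big(\Big(\frac1{\sqrt{\lam\mu}}+\sqrt\kappa+\kappa^{1/4}\sqrt{\lam L}\Big)\log\frac1\varepsilon\Big).
\]
Nesterov's rate is therefore attainable exactly when $1/L\lesssim\lam\lesssim1/\sqrt{\mu L}$. At the stepsize $\lam\asymp1/\mu$ of the proximal point method, the answer is $\kappa^{3/4}$, strictly between the known bounds $\sqrt\kappa$ and $\kappa$. The lower bound holds for all deterministic methods of this kind. The matching method also has the optimal noise term under bounded variance. As a consequence, the optimal rate of mirror methods that evaluate gradients only at outputs of the mirror map is $N^{-4/3}$.
\end{abstract}

\section{Introduction}

Proximal methods for the convex composite problem
\begin{equation}\label{eq:prob}
\phi_*:=\min_{x\in\R^d}\{\phi(x):=f(x)+h(x)\}
\end{equation}
access $f$ through (stochastic) gradients and $h$ through the proximal mapping
\begin{equation}\label{def:P}
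P(z):=\argmin_{x\in\R^d}\Big\{h(x)+\frac1{2\lam}\|x-z\|^2\Big\}.
\end{equation}
Here $f$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$. The stochastic proximal point method of Liang \cite{liang} keeps the prox stepsize constant, with $\lam\mu\ge3$, and approximately solves subproblems
\begin{equation}\label{eq:sub}
\min_{x\in\R^d}\Big\{\phi(x)+\frac1{2\lam}\|x-\bar z\|^2\Big\}.
\end{equation}
After initialization, its proximal subproblem solver (PSS) performs the iteration
\begin{equation}\label{eq:PSS}
x_i=P(\bar z-\lam S_i),\qquad S_{i+1}=\alpha S_i+(1-\alpha)s(x_i,\xi_i),
\end{equation}
where $s(x,\xi)$ is a stochastic gradient. With exact gradients, PSS needs $\cO((1+\lam L)\log(1/\varepsilon))$ iterations,\footnote{This is what the proof of \cite[Proposition 3.1]{liang} gives for exact gradients and $\alpha=\lam L/(1+\lam L)$. The proposition as stated ties $\alpha$ to the iteration count $I$ in a way that forces $\alpha^I\ge e^{-2}$. Our proofs use no result of \cite{liang}.} which is of order $\kappa\log(1/\varepsilon)$ for $\lam=3/\mu$. Liang asks whether acceleration can replace $\kappa$ by $\sqrt\kappa$.

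Iteration \eqref{eq:PSS} has two features that standard accelerated methods do not combine. It calls the proximal mapping at one prescribed stepsize, and it evaluates gradients only at outputs of that mapping. We call any method with these features \emph{coupled}, and we ask:
\begin{center}
\emph{What is the fastest coupled method, as a function of the prox stepsize?}
\end{center}

Coupled methods form a broad class. It contains the methods that work through Robinson's normal map $z\mapsto\nabla f(P(z))+(z-P(z))/\lam$ \cite{robinson,qiu}, as well as Anderson acceleration of the variable $z$ \cite{mai}. Their gradients are computed at points having the structure that $h$ promotes, such as sparsity or low rank. Coupling can also be forced on the user. In optimization from revealed preferences (cf.\ \cite{roth}), an agent with private cost $\lam h+\frac12\|\cdot\|^2$ answers a price $z$ with the quantity $P(z)$. A planner who measures marginal costs only at realized quantities has to use a coupled method.

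Acceleration is well understood once either feature is dropped. If gradients may be evaluated at averages of proximal outputs, the classical schemes of \cite{nesterov,lanzhou} solve \eqref{eq:sub} in $\cO(\sqrt{1+\lam L}\log(1/\varepsilon))$ iterations at the given $\lam$ (see Lemma~\ref{lem:avg}). If the method may choose short prox stepsizes, the proximal optimized gradient method \cite{taylor,bok} is accelerated and evaluates gradients at proximal outputs. With neither restriction, even exactly optimal rates are known \cite{upadhyaya}. However, simulating a prox step of length $1/L$ with $P$ takes about $\sqrt{\lam L}$ calls, which cancels the gain when $\lam\asymp1/\mu$. To our knowledge, the best bounds for coupled methods at this stepsize were $\cO(\kappa\log(1/\varepsilon))$ and the classical $\Omega(\sqrt\kappa\log(1/\varepsilon))$ \cite{ny}. Known obstructions to acceleration concern other settings, such as relative smoothness \cite{dragomir,aguirre} or weak proximal oracles \cite{garber}. In our setting $f$ is smooth in the Euclidean norm and $P$ is exact.

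\paragraph{The method in a nutshell.}
Our damped proximal method (DPM) is an inertial scheme whose friction includes a large multiple of the change in the subgradient of $h$. It retains the rate $\sqrt\kappa$, with gradients taken at proximal outputs, for prox stepsizes as long as $\nu\asymp1/\sqrt{\mu L}$. When $\lam>\nu$, a \emph{stepsize converter} (SC) simulates one step of length $\nu$ by $\cO(\sqrt{\lam/\nu})$ calls to $P$. Constant relative accuracy suffices, so no logarithm is lost. For $\lam\asymp1/\mu$, each constant-factor reduction of the error takes $\kappa^{1/2}$ steps of cost $\kappa^{1/4}$.

Damping by the Hessian of one summand, and its forward-backward discretization, are due to Attouch, Maing\'e, Peypouquet, and Redont \cite{amr,apr}. Relative error criteria for proximal steps go back to Solodov and Svaiter \cite{solodov}. What we add is an accelerated rate for long and inexact steps.

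\paragraph{Contributions.}
Define
\begin{equation}\label{def:Q}
Q:=\frac1{\sqrt{\lam\mu}}+\sqrt\kappa+\kappa^{1/4}\sqrt{\lam L}.
\end{equation}
Theorem~\ref{thm:upper} shows that DPM solves \eqref{eq:prob} with $\cO(Q\log(1/\varepsilon))$ calls to $P$. Gradient noise of variance $\sigma^2$ costs $\cO(\sigma^2/(\mu\varepsilon))$ further samples and no further calls. Theorem~\ref{thm:lower} shows that every deterministic coupled method needs $\Omega(Q\log(1/\varepsilon))$ calls. Hence a solver that keeps the two features of PSS can improve $\kappa$ to $\kappa^{3/4}$, and no further (Corollary~\ref{cor:sub}).

The lower bound uses a smoothed maximum and a resisting rotation, in the tradition of \cite{ny,guzman,carmon}. Its new ingredient is a proximal mapping whose reachable outputs all avoid the region where $\nabla f$ would reveal many coordinates at once. Finally, Theorem~\ref{thm:mirror} gives the tight rate $N^{-4/3}$ for coupled mirror methods. This lies between the rate $N^{-1}$ of mirror descent \cite{bbt} and the rate $N^{-2}$ available with primal averaging \cite{nesterov}.

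\paragraph{Organization of the paper.}
Subsection~\ref{subsec:not} fixes notation. Section~\ref{sec:DPM} defines the oracle model and DPM. Sections~\ref{sec:SC} and~\ref{sec:analysis} analyze SC and DPM, and Section~\ref{sec:hard} constructs the hard instances. The main theorems are proved in Section~\ref{sec:result}, and Section~\ref{sec:concl} lists open questions. Appendix~\ref{sec:tech} contains three standard tools.

\subsection{Basic notation and definitions}\label{subsec:not}

The norm $\|\cdot\|$ is Euclidean, $t_+=\max\{t,0\}$, and $\psi^*$ is the convex conjugate of $\psi$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The symbols $\cO$, $\Omega$, $\Theta$, $\lesssim$, and $\asymp$ hide only universal constants. We write $V_k$ for the span of the first $k$ coordinate vectors.

For a proper closed convex $h$, the mapping \eqref{def:P} satisfies
\[
U(z):=\frac{z-P(z)}\lam\in\partial h(P(z)),\qquad P=\nabla G,\quad\text{where } G=\Big(\lam h+\frac12\|\cdot\|^2\Big)^*.
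\]
The function $G$ is convex and $1$-smooth. Conversely, the conjugate of any convex $1$-smooth $G$ is $1$-strongly convex. Hence $\nabla G$ is the mapping \eqref{def:P} of the proper closed convex function
\begin{equation}\label{eq:hG}
h=\frac1\lam\Big(G^*-\frac12\|\cdot\|^2\Big).
\end{equation}

\section{Damped Proximal Method and Main Results}\label{sec:DPM}

We are given $\lam>0$ and an initial point $z_0$. Let $x_0=P(z_0)$ and $u_0=U(z_0)$, and let $x_*$ solve \eqref{eq:prob}. We work under the following conditions:
\begin{itemize}
\item[(A1)] $f:\R^d\to\R$ is $L$-smooth and $\mu$-strongly convex, with $\mu>0$;
\item[(A2)] $h$ is proper, closed, and convex;
\item[(A3)] $\E[s(x,\xi)]=\nabla f(x)$ and $\E\|s(x,\xi)-\nabla f(x)\|^2\le\sigma^2$ for all $x\in\dom h$;
\item[(A4)] $\Delta_0:=[\phi(x_0)-\phi_*]+[h(x_*)-h(x_0)-\inner{u_0}{x_*-x_0}]\le\Delta$.
\end{itemize}
In contrast to \cite{liang}, (A1) is imposed on all of $\R^d$ and $\dom h$ may be unbounded. The quantity $\Delta_0$ is the initial gap plus a Bregman distance of $h$. It can also be written as
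\begin{equation}\label{eq:Delta}
\Delta_0=f(x_0)-f(x_*)+\inner{u_0}{x_0-x_*}.
\end{equation}

A \emph{coupled method} knows the numerical parameters and learns about $(f,h)$ only through \emph{queries}, the first of which is $z_0$. A query at $z\in\R^d$ returns
\[
x=P(z),\qquad f(x),\qquad h(x),\qquad \nabla f(x).
\]
Each later query, and the final output, may be an arbitrary function of the earlier answers. In the stochastic setting a query returns only $x=P(z)$, and the method may then draw independent samples $s(x,\xi)$. We count these samples separately.

DPM uses the parameters
\begin{equation}\label{def:par}
\eta=\min\Big\{\lam,\frac1{24L}\Big\},\quad \tau=\sqrt{\frac{\eta\mu}3},\quad \nu=\min\Big\{\lam,\frac\eta{2\tau}\Big\},\quad \gamma=(1+2\tau)\nu-\eta.
\end{equation}
They satisfy $\tau<1/8$, $\eta\le\nu\le\lam$, and $0\le\tau\gamma\le\eta/2$.

\begin{algorithm}[H]
\caption{Damped Proximal Method, DPM$(z_0,K,b_0,\ldots,b_K)$}\label{alg:DPM}
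\begin{algorithmic}
\STATE \textbf{Input:} Initial point $z_0$, integer $K\ge1$, and batch sizes $b_0\le\cdots\le b_K$.
\STATE Set $x_0=P(z_0)$, $u_0=U(z_0)$, $w_0=0$, and let $s_0$ be the mean of $b_0$ samples at $x_0$.
\FOR{$k=0,\ldots,K-1$}
\STATE {\bf Step 1.} Set $p_k=x_k+(w_k-\eta s_k+\gamma u_k)/(1+2\tau)$ and call $(x_{k+1},u_{k+1})=\mathrm{SC}(p_k,x_k+w_k,\nu)$;
\STATE {\bf Step 2.} Let $s_{k+1}$ be the mean of $b_{k+1}$ fresh samples at $x_{k+1}$, and set
\begin{equation}\label{def:w}
w_{k+1}=w_k-2\tau(x_{k+1}-x_k)-\eta(s_{k+1}+u_{k+1})-\gamma(u_{k+1}-u_k).
\end{equation}
\ENDFOR
\STATE \textbf{Output:} $x_K$.
\end{algorithmic}
\end{algorithm}

The oracle SC returns a pair of the form $(P(z),U(z))$. Thus DPM is coupled, $u_k\in\partial h(x_k)$ holds exactly, and the output is itself a proximal output. Theorem~\ref{thm:upper} bounds the numbers of queries and samples, and Theorem~\ref{thm:lower} shows that the number of queries is optimal.

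\section{Stepsize Converter}\label{sec:SC}

An exact prox step of length $\nu$ from $p$ finds $x$ and $u\in\partial h(x)$ with $x+\nu u=p$. This section shows how to solve this equation approximately using only $P$, given a guess $y$ for $x$. Let $q=\nu/\lam\in(0,1]$ and
\[
\Psi(z):=(1-q)G(z)+\frac q2\|z\|^2-\inner pz.
\]
The function $\Psi$ is $1$-smooth and strongly convex, and one query yields its gradient
\begin{equation}\label{eq:gradPsi}
\nabla\Psi(z)=(1-q)P(z)+qz-p=P(z)+\nu U(z)-p.
\end{equation}

\begin{algorithm}[H]
\caption{Stepsize Converter, SC$(p,y,\nu)$}\label{alg:SC}
\begin{algorithmic}
\STATE \textbf{Input:} Points $p,y\in\R^d$ and a scalar $\nu\in(0,\lam]$.
\STATE {\bf Step 1.} Set $q=\nu/\lam$, $I=\lceil7/\sqrt q\rceil$, and $z^0=(p-(1-q)y)/q$;
\STATE {\bf Step 2.} Apply the $2I$-step method of Lemma~\ref{lem:ogm} to $\Psi$, starting at $z^0$, and call the result $z$.
\STATE \textbf{Output:} $(x,u)=(P(z),U(z))$.
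\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:SC}
SC makes $2I+1=\cO(\sqrt{\lam/\nu})$ queries, and its output satisfies
\[
u\in\partial h(x),\qquad \|x+\nu u-p\|\le\frac1{15}\|x-y\|.
\]
\end{proposition}

\begin{proof}
Let $\hat z$ minimize $\Psi$, and set $\hat x=P(\hat z)$, $\hat u=U(\hat z)$, and $e=\nabla\Psi(z)=x+\nu u-p$. By \eqref{eq:gradPsi}, $\hat z=(p-(1-q)\hat x)/q$, so $\|z^0-\hat z\|\le\|y-\hat x\|/q$. Lemma~\ref{lem:ogm} gives
\[
\|e\|\le\frac{3\|y-\hat x\|}{qI^2}\le\frac3{49}\big(\|y-x\|+\|x-\hat x\|\big).
\]
Since $e=(x-\hat x)+\nu(u-\hat u)$ and $\partial h$ is monotone, we have $\|x-\hat x\|\le\|e\|$. Hence $\|e\|\le\frac3{46}\|y-x\|\le\frac1{15}\|y-x\|$.
\end{proof}

\section{Analysis of Damped Proximal Method}\label{sec:analysis}

This section proves that each iteration of DPM contracts an energy. Fix any $x\in\dom h$ and define
\begin{gather*}
d_k=x_k-x,\qquad v_k=x_{k+1}-x_k,\qquad g_k=\nabla f(x_k),\qquad \zeta_k=s_k-g_k,\\
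F_k=\phi(x_k)-\phi(x),\qquad B_k=h(x)-h(x_k)+\inner{u_k}{d_k}\ge0,
\end{gather*}
and
\begin{equation}\label{def:E}
\cE_k:=\frac12\|w_k\|^2+\tau\inner{w_k}{d_k}+\tau^2\|d_k\|^2+\eta F_k+\tau\gamma B_k.
\end{equation}
Since $|\tau\inner{w_k}{d_k}|\le\frac12\|w_k\|^2+\frac12\tau^2\|d_k\|^2$ and $3\tau^2=\eta\mu$, we have
\begin{equation}\label{ineq:sandwich}
\eta F_k+\tau\gamma B_k\le\cE_k\le\|w_k\|^2+\eta\Big(F_k+\frac\mu2\|d_k\|^2+B_k\Big).
\end{equation}

\begin{proposition}\label{prop:E}
For every $x\in\dom h$ and $0\le k<K$,
\[
(1+\tau)\cE_{k+1}\le\cE_k-\eta\inner{\zeta_{k+1}}{v_k+\tau d_{k+1}}+12\eta^2\|\zeta_{k+1}-\zeta_k\|^2.
\]
\end{proposition}

The proof rests on two lemmas. The first expresses the guarantee of SC in terms of the momentum.

\begin{lemma}\label{lem:res}
Let $r=v_k-w_k$ and $r'=v_k-w_{k+1}$. Then
\[
4\|r'\|^2\le\frac1{12}\|r\|^2+\frac\eta{2L}\|g_{k+1}-g_k\|^2+12\eta^2\|\zeta_{k+1}-\zeta_k\|^2.
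\]
\end{lemma}

\begin{proof}
Let $e=(1+2\tau)(x_{k+1}+\nu u_{k+1}-p_k)$. Proposition~\ref{prop:SC} with $y=x_k+w_k$ and the bound $\tau<1/8$ give $\|e\|\le\|r\|/12$. Since $(1+2\tau)\nu=\eta+\gamma$,
\[
e=(1+2\tau)v_k-w_k+\eta(s_k+u_{k+1})+\gamma(u_{k+1}-u_k).
\]
Comparing with \eqref{def:w}, we obtain $r'=e+\eta(g_{k+1}-g_k)+\eta(\zeta_{k+1}-\zeta_k)$. The squared norm of this sum is at most three times the sum of the squared norms, and $12\eta^2\le\eta/(2L)$.
\end{proof}

The second lemma collects the consequences of convexity.

\begin{lemma}\label{lem:cvx}
The following inequalities hold:
\begin{align}
\inner{g_{k+1}+u_{k+1}}{v_k}&\ge F_{k+1}-F_k+\frac1{2L}\|g_{k+1}-g_k\|^2,\label{ineq:c1}\\
\eta\inner{g_{k+1}+u_{k+1}}{d_{k+1}}&\ge\cE_{k+1}-\|w_{k+1}\|^2,\label{ineq:c2}\\
\inner{u_{k+1}-u_k}{v_k+\tau d_{k+1}}&\ge\tau(B_{k+1}-B_k).\label{ineq:c3}
\end{align}
\end{lemma}

\begin{proof}
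A convex $L$-smooth function on $\R^d$ satisfies
\[
f(x_k)\ge f(x_{k+1})-\inner{g_{k+1}}{v_k}+\frac1{2L}\|g_{k+1}-g_k\|^2.
\]
Adding the subgradient inequality for $h$ at $x_{k+1}$ gives \eqref{ineq:c1}. Strong convexity of $f$ and the definition of $B_{k+1}$ give
\[
\inner{g_{k+1}+u_{k+1}}{d_{k+1}}\ge F_{k+1}+\frac\mu2\|d_{k+1}\|^2+B_{k+1},
\]
so \eqref{ineq:c2} follows from \eqref{ineq:sandwich}. Finally, $\inner{u_{k+1}-u_k}{v_k}\ge0$ by monotonicity, and
\[
\inner{u_{k+1}-u_k}{d_{k+1}}=B_{k+1}-B_k+[h(x_{k+1})-h(x_k)-\inner{u_k}{v_k}].
\]
The bracket is nonnegative, which proves \eqref{ineq:c3}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:E}]
Write $v=v_k$, and let $r,r'$ be as in Lemma~\ref{lem:res}. Equation \eqref{def:w} reads
\[
(w_{k+1}-w_k)+2\tau v+\eta(g_{k+1}+u_{k+1})+\gamma(u_{k+1}-u_k)=-\eta\zeta_{k+1}.
\]
Take the inner product with $v+\tau d_{k+1}$. For the first two terms we use the identities
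\begin{align*}
\inner{w_{k+1}-w_k}{v}&=\tfrac12\big(\|w_{k+1}\|^2-\|w_k\|^2+\|r\|^2-\|r'\|^2\big),\\
\inner{w_{k+1}-w_k}{d_{k+1}}&=\inner{w_{k+1}}{d_{k+1}}-\inner{w_k}{d_k}-\inner{w_k}v,\\
2\inner v{d_{k+1}}&=\|d_{k+1}\|^2-\|d_k\|^2+\|v\|^2,
\end{align*}
and for the other two we use Lemma~\ref{lem:cvx}. This yields
\begin{equation}\label{ineq:sum}
(1+\tau)\cE_{k+1}-\cE_k+\frac{\|r\|^2-\|r'\|^2}2+\frac\eta{2L}\|g_{k+1}-g_k\|^2+J\le-\eta\inner{\zeta_{k+1}}{v+\tau d_{k+1}},
\end{equation}
where $J=(2\tau+\tau^2)\|v\|^2-\tau\inner{w_k}v-\tau\|w_{k+1}\|^2$. Substituting $w_k=v-r$ and $w_{k+1}=v-r'$, we find
\[
J=\tau^2\|v\|^2+\tau\inner{r+2r'}v-\tau\|r'\|^2\ge-\frac14\|r+2r'\|^2-\tau\|r'\|^2\ge-\frac38\|r\|^2-(3+\tau)\|r'\|^2.
\]
Hence $\frac12(\|r\|^2-\|r'\|^2)+J\ge\frac18\|r\|^2-4\|r'\|^2$. Inserting this in \eqref{ineq:sum} and applying Lemma~\ref{lem:res} completes the proof.
\end{proof}

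The upper limit on the prox stepsize enters only through \eqref{ineq:sandwich}, which needs $\tau\gamma\le\eta$. This is the origin of the threshold $\eta/\tau\asymp1/\sqrt{\mu L}$. The next section shows that every deterministic coupled method faces the same threshold.

\section{Hard Instances}\label{sec:hard}

Throughout this section gradients are exact and, after a translation, $z_0=0$. The goal is the following bound.

\begin{proposition}\label{prop:lower}
Let $\kappa\ge64$, $\lam>0$, $\Delta>0$, $N\ge1$, and $d\ge2N+2Q+1$. For every deterministic coupled method making $N$ queries, there is a pair $(f,h)$ on $\R^d$ satisfying (A1), (A2), and (A4) for which the output $\hat x$ obeys
\[
\phi(\hat x)-\phi_*\ge2^{-11}\Delta\exp(-89N/Q).
\]
\end{proposition}

We first construct the smooth part, then the proximal mapping. Fix a real $T\ge2$ and an integer $n\ge2$. Let $\rho=1-1/T$, define $a\in\R^n$ by $a_i=\rho^i$, and set
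\[
{\cal C}:=\Big\{c\in\R^n_+:\ \sum_{i=j}^nc_i\le2\mu Ta_j\ \text{ for } j=1,\ldots,n\Big\}.
\]
The set ${\cal C}$ contains every $c$ with $0\le c\le2\mu a$, and $\inner ca\le2\mu T$ for all $c\in{\cal C}$. For $\ell>0$, define
\begin{equation}\label{def:Phi}
\Phi_\ell(x):=\max_{c\in{\cal C}}\Big\{\inner c{a-x}-\frac1{2\ell}\|c\|^2\Big\}.
\end{equation}
The maximizer $c_\ell(x)$ is the projection of $\ell(a-x)$ onto ${\cal C}$, and $\nabla\Phi_\ell=-c_\ell$. Thus $\Phi_\ell$ is convex, $\ell$-smooth, and nonnegative, with $\Phi_\ell(0)\le2\mu T$.

The first lemma gives a condition under which $\nabla\Phi_\ell$ reveals no new coordinate.

\begin{lemma}\label{lem:mask}
Let $1\le j\le k<n$ and $x\in V_k$. If
\[
\ell\sum_{i=j}^k(a_i-a_{k+1}-x_i)\ge2\mu Ta_j,
\]
then $c_\ell(x)\in V_k$. In particular, if $\ell\ge2\mu T^2$, then $c_\ell(V_k)\subset V_{k+1}$ for $0\le k\le n-2$.
\end{lemma}

\begin{proof}
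Let $c=c_\ell(x)$ and suppose that $c_t>0$ for some $t>k$. Moving a small mass from coordinate $t$ to a coordinate $i\le k$ increases no tail sum, so it keeps $c$ in ${\cal C}$. Optimality in \eqref{def:Phi} then gives $a_i-x_i-c_i/\ell\le a_t-c_t/\ell<a_{k+1}$. Thus $c_i>\ell(a_i-a_{k+1}-x_i)$ for all $i\le k$. Summing over $i=j,\ldots,k$ contradicts $c\in{\cal C}$.

For the last statement, apply the first with both indices equal to $k+1$, using $x_{k+1}=0$ and $a_{k+1}-a_{k+2}=a_{k+1}/T$.
\end{proof}

The last statement only allows $T\lesssim\sqrt\kappa$. To go further, we design $P$ so that all its reachable outputs satisfy the condition of Lemma~\ref{lem:mask}. Let $H=\lam\mu$, let
\[
{\cal K}_i:=\{(t,t')\in\R^2:\ \rho t\le t'\le Ha_{i+1}\},\qquad i=1,\ldots,n-1,
\]
and define
\begin{equation}\label{def:G}
G(z):=\frac14(z_1-Ha_1)_+^2+\frac14\sum_{i=1}^{n-1}\dist^2\big((z_i,z_{i+1}),{\cal K}_i\big)+\frac14(z_n-Ha_n)_+^2.
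\end{equation}

\begin{lemma}\label{lem:G}
The function $G$ is convex and $1$-smooth. Its gradient $P=\nabla G$ satisfies $P(0)=0$, and $P(z)=z-Ha$ whenever $z\ge Ha$.
\end{lemma}

\begin{proof}
Number the terms of \eqref{def:G} from $0$ to $n$. Each coordinate occurs in exactly one even term and one odd term. Hence $G$ is the average of two functions of the form $\frac12\dist^2(\cdot,{\cal K})$, with ${\cal K}$ a closed convex product set, and both are convex and $1$-smooth. Since $G\ge0=G(0)$, we have $P(0)=0$.

The normal cone of ${\cal K}_i$ at its vertex $(Ha_i,Ha_{i+1})$ is generated by $(\rho,-1)$ and $(0,1)$, so it contains $\R^2_+$. For $z\ge Ha$, every pair $(z_i,z_{i+1})$ therefore projects to this vertex. Each of the two terms containing $z_i$ then contributes $(z_i-Ha_i)/2$ to the $i$-th coordinate of the gradient.
\end{proof}

The next lemma is the core of the construction. Below the threshold $Ha$, the mapping $P$ acts like a one-sided discrete Laplacian, and its outputs have nonpositive tail sums. If instead $z$ reaches the threshold near the end of its support, it must fall steeply to zero, and this creates a large negative tail sum. In both cases Lemma~\ref{lem:mask} applies.

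\begin{lemma}\label{lem:chain}
Let $P=\nabla G$ with $G$ as in \eqref{def:G}. Suppose that an integer $m$ satisfies
\begin{equation}\label{cond:m}
1\le m\le T/2,\qquad \ell m^2\ge8\mu T^2,\qquad \lam\ell\ge8mT.
\end{equation}
If $m\le k\le n-2$ and $z\in V_k$, then $P(z)$ and $c_\ell(P(z))$ both lie in $V_{k+1}$.
\end{lemma}

\begin{proof}
Let $x=P(z)$. The difference between $(z_i,z_{i+1})$ and its projection onto ${\cal K}_i$ equals $\alpha_i(\rho,-1)+\beta_i(0,1)$, where $\alpha_i,\beta_i\ge0$ are the multipliers of the two constraints. Let $\theta_i=\beta_i-\alpha_i$ be its second coordinate. If $\beta_i>0$, the second constraint is active. If $\beta_i=0$, the projection is that onto the half-plane $\{\rho t\le t'\}$. Therefore
\begin{equation}\label{eq:theta}
-\theta_i=\begin{cases}Ha_{i+1}-z_{i+1},&\text{if }\beta_i>0,\\ (\rho z_i-z_{i+1})_+/(1+\rho^2),&\text{if }\beta_i=0.\end{cases}
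\end{equation}
For $i>k$ we have $(z_i,z_{i+1})=0\in{\cal K}_i$ and $\alpha_i=\beta_i=0$, so $x\in V_{k+1}$. Moreover, $x_i=(\theta_{i-1}+\rho\alpha_i)/2$ for $2\le i\le n-1$. For $1\le j\le k$, it follows that
\[
X_j:=\sum_{i=j+1}^{k+1}x_i=\frac{\theta_j}2+\frac12\sum_{i=j+1}^k\big(\beta_i-(1-\rho)\alpha_i\big).
\]
In particular,
\begin{equation}\label{ineq:X}
X_j\le\theta_j/2\quad\text{whenever }\beta_i=0\text{ for all }i>j.
\end{equation}
By Lemma~\ref{lem:mask} with indices $j+1$ and $k+1$, it suffices to find $j\in\{1,\ldots,k\}$ with
\begin{equation}\label{ineq:goal}
\sum_{i=j+1}^{k+1}(a_i-a_{k+2})-X_j\ge\frac{2\mu T}\ell a_{j+1}.
\end{equation}

\emph{Case 1: $\beta_i=0$ for all $i\ge k-m+1$.} Take $j=k-m+1$. Then $X_j\le0$ by \eqref{eq:theta} and \eqref{ineq:X}. We also have $a_i-a_{k+2}\ge(k+2-i)a_{k+1}/T$ for $i\le k+1$, and $a_{k+1}=\rho^{m-1}a_{j+1}\ge a_{j+1}/2$ because $m\le T/2$. The sum in \eqref{ineq:goal} is thus at least $m^2a_{j+1}/(4T)$. Now \eqref{ineq:goal} follows from $\ell m^2\ge8\mu T^2$.

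\emph{Case 2: the largest index $t$ with $\beta_t>0$ satisfies $k-m+1\le t\le k$.} Since $z_{k+1}=0$ and $a_{j+1}=\rho a_j$, we have the telescoping identity
\[
H=\frac{Ha_{t+1}-z_{t+1}}{a_{t+1}}+\sum_{j=t+1}^k\frac{\rho z_j-z_{j+1}}{a_{j+1}}.
\]
The right side has at most $m$ terms, indexed by $j=t,\ldots,k$. Choose $j$ whose term is at least $H/m$. Then $-\theta_j\ge Ha_{j+1}/(2m)$ by \eqref{eq:theta}, so $-X_j\ge\lam\mu a_{j+1}/(4m)$ by \eqref{ineq:X}. The sum in \eqref{ineq:goal} is nonnegative, and \eqref{ineq:goal} follows from $\lam\ell\ge8mT$.
\end{proof}

We now select one instance for each of the three terms of $Q$.

\begin{lemma}\label{lem:inst}
Let $\kappa\ge64$. There exist a real $T$ with $\max\{2,Q/32\}\le T\le Q$ and an integer $m\in[0,T/2]$ such that, for every $n\ge m+2$, some pair $(f,h)$ on $\R^n$ satisfies (A1), (A2), and the following:
\begin{itemize}
\item[(a)] if $m\le k\le n-2$ and $z\in V_k$, then $P(z)$ and $\nabla f(P(z))$ lie in $V_{k+1}$;
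\item[(b)] $x_*=\vartheta a$ for a scalar $\vartheta$ with $\vartheta^2\ge1/2$;
\item[(c)] $\Delta_0\le2\mu T$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Long steps: $\lam L\ge4\sqrt\kappa$.} Let $M=\sqrt{\lam L}/\kappa^{1/4}\ge2$, and set
\[
m=\lfloor M/2\rfloor,\qquad T=m\sqrt\kappa/4,\qquad \ell=L-\mu\ge L/2.
\]
Then $T\ge2m\ge2$, $8\mu T^2=m^2L/2$, and $8mT=2m^2\sqrt\kappa\le\lam L/2$, so \eqref{cond:m} holds. Also $M\sqrt\kappa\le Q\le2M\sqrt\kappa$ and $m\ge M/4$, which give $Q/32\le T\le Q$.

Let $f=\Phi_\ell+\frac\mu2\|\cdot\|^2$, and define $h$ by \eqref{eq:hG} and \eqref{def:G}. Lemma~\ref{lem:chain} gives (a). For (b), let $x=(1-2/\kappa)a$. By Lemma~\ref{lem:G}, $P(x+Ha)=x$, so $\mu a=Ha/\lam\in\partial h(x)$. The vector $\ell(a-x)=2\mu(1-1/\kappa)a$ lies in ${\cal C}$ and therefore equals $c_\ell(x)$. Thus $\nabla f(x)=-\mu a$ and $x=x_*$. Finally, $x_0=u_0=0$ and $f\ge0$, so \eqref{eq:Delta} gives $\Delta_0\le\Phi_\ell(0)\le2\mu T$.

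\emph{Intermediate steps: $1<\lam L<4\sqrt\kappa$.} Here $\sqrt\kappa\le Q\le4\sqrt\kappa$. Take $m=0$, $T=\sqrt\kappa/2$, $h=0$, and $f=\Phi_\ell+\frac\mu2\|\cdot\|^2$ with $\ell=L-\mu\ge2\mu T^2$. Lemma~\ref{lem:mask} gives (a). At $x=(1-1/\kappa)a$ we have $\ell(a-x)=\mu x\in{\cal C}$, so $\nabla f(x)=0$ and (b) holds. Statement (c) follows as before.

\emph{Short steps: $\lam L\le1$.} Here $1/\sqrt{\lam\mu}\le Q\le3/\sqrt{\lam\mu}$. Take $m=0$, $T=1/\sqrt{2\lam\mu}\ge\sqrt{\kappa/2}$, and
\[
f(x)=\frac\mu2\|x\|^2,\qquad h(x)=\max_{c\in{\cal C}}\inner c{a-x}.
\]
Exchanging the minimum and maximum in \eqref{def:P} gives $P(z)=z+\lam c_{1/\lam}(z)$. Since $1/\lam=2\mu T^2$, Lemma~\ref{lem:mask} gives (a). Since $\partial h(a)=-{\cal C}$ contains $-\mu a$, we have $x_*=a$. With $c=c_{1/\lam}(0)$, we have $x_0=\lam c$ and $u_0=-c$. Hence \eqref{eq:Delta} gives $\Delta_0\le(\mu\lam^2/2-\lam)\|c\|^2+\inner ca\le2\mu T$.
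\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $T$ and $m$ be as in Lemma~\ref{lem:inst}. Replacing $(f,h)$ by $(t^2f(\cdot/t),t^2h(\cdot/t))$ preserves $\mu$ and $L$, replaces $P$ by $tP(\cdot/t)$, and multiplies $\Delta_0$ and all gaps by $t^2$. We may therefore assume that $\Delta=2\mu T$.

Take the pair of Lemma~\ref{lem:inst} with $n=m+N+\lceil T\rceil\le N+2T$, and rotate it by the matrix $W$ of Lemma~\ref{lem:rot}. The rotated pair has solution $\vartheta Wa$ and the same $\Delta_0$, and $W^\top\hat x\in V_{m+N}$. Since $\rho^T\ge1/4$,
\begin{equation}\label{ineq:tail}
\sum_{i=m+N+1}^na_i^2\ge T\rho^{2n}\ge2^{-8}\,T\,16^{-N/T}.
\end{equation}
Strong convexity now yields
\[
\phi(\hat x)-\phi_*\ge\frac\mu2\|W^\top\hat x-\vartheta a\|^2\ge\frac\mu4\sum_{i=m+N+1}^na_i^2\ge2^{-11}\Delta\,16^{-N/T}.
\]
The claim follows from $T\ge Q/32$ and $32\log16<89$.
\end{proof}

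\section{Optimal Query Complexity and Low Sample Complexity}\label{sec:result}

This section combines the preceding propositions into the main results. We begin with the guarantee for DPM.

\begin{theorem}\label{thm:upper}
Assume (A1)--(A4), and let $\lam>0$ and $0<\varepsilon\le\Delta/2$. Run DPM with
\[
K=\Big\lceil\frac2\tau\log\frac{4\Delta}\varepsilon\Big\rceil,\qquad b_k=1+\big\lfloor b\,(1+\tau)^{(k-K)/2}\big\rfloor,\qquad b=\frac{144\eta\sigma^2}{\tau\varepsilon}.
\]
Then $\E[\phi(x_K)]-\phi_*\le\varepsilon$. The method makes $\cO(Q\log(\Delta/\varepsilon))$ queries, and the number of stochastic gradients it draws is
\[
\cO\Big(\Big(\sqrt\kappa+\frac1{\sqrt{\lam\mu}}\Big)\log\frac\Delta\varepsilon+\frac{\sigma^2}{\mu\varepsilon}\Big).
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:E} with $x=x_*$. The output of SC is a Lipschitz function of $(p,y)$, so all iterates are square integrable by induction. The point $x_{k+1}$ is determined before batch $k+1$ is drawn. Hence the inner product in Proposition~\ref{prop:E} has mean zero, and $\E\|\zeta_{k+1}-\zeta_k\|^2\le2\sigma^2/b_k$. This gives
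\[
(1+\tau)\E[\cE_{k+1}]\le\E[\cE_k]+24\eta^2\sigma^2/b_k.
\]
Since $w_0=0$ and $\mu\|d_0\|^2\le2F_0$, we have $\cE_0\le\eta(\mu\|d_0\|^2/3+F_0+B_0/2)\le2\eta\Delta$. Using \eqref{ineq:sandwich} and $\sum_{j\ge1}(1+\tau)^{-j/2}\le3/\tau$, we obtain
\[
\E[F_K]\le\frac{2\Delta}{(1+\tau)^K}+24\eta\sigma^2\sum_{k=0}^{K-1}\frac{(1+\tau)^{k-K}}{b_k}\le\frac\varepsilon2+\frac\varepsilon2.
\]

The number of samples is at most $K+1+4b/\tau=K+1+1728\sigma^2/(\mu\varepsilon)$, and $1/\tau=\cO(\sqrt\kappa+1/\sqrt{\lam\mu})$. By Proposition~\ref{prop:SC}, the number of queries is $\cO(K\sqrt{\lam/\nu})$. If $\nu=\lam$, this is $\cO(K)$. Otherwise $\eta=1/(24L)$ and $\nu=1/\sqrt{32\mu L}$, so $\tau^{-1}\sqrt{\lam/\nu}=\cO(\kappa^{1/4}\sqrt{\lam L})$.
\end{proof}

The term $\sigma^2/(\mu\varepsilon)$ is unavoidable already for $h=0$ \cite{ny}. The next theorem shows that the query bound cannot be improved either.

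\begin{theorem}\label{thm:lower}
Let $\kappa\ge64$, $\lam>0$, and $0<\varepsilon\le2^{-22}\Delta$. Suppose that a deterministic coupled method with exact gradients makes $N$ queries in dimension $d\ge2N+2Q+1$. If its output satisfies $\phi(\hat x)-\phi_*\le\varepsilon$ on every instance obeying (A1), (A2), and (A4), then
\[
N\ge\frac Q{178}\log\frac\Delta\varepsilon.
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:lower} gives $89N/Q\ge\log(2^{-11}\Delta/\varepsilon)\ge\frac12\log(\Delta/\varepsilon)$.
\end{proof}

Specializing both theorems to the subproblem of \cite{liang} answers the question for PSS.

\begin{corollary}\label{cor:sub}
Consider \eqref{eq:sub} with $f$ being $L$-smooth and $\mu$-strongly convex, where $\mu=0$ is allowed, and let $\Delta$ bound the quantity in (A4) for this subproblem. If $(1+\lam L)/(1+\lam\mu)\ge64$ and $\varepsilon\le2^{-22}\Delta$, then the optimal number of queries of a deterministic coupled method in high dimension is
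\[
\Theta\Big(\frac{(1+\lam L)^{3/4}}{(1+\lam\mu)^{1/4}}\log\frac\Delta\varepsilon\Big).
\]
For $\lam=3/\mu$, this is $\Theta(\kappa^{3/4}\log(\Delta/\varepsilon))$.
\end{corollary}

\begin{proof}
Adding the known function $\|\cdot-\bar z\|^2/(2\lam)$ is a bijection from the given class of $f$ onto the class (A1) with constants $\mu+1/\lam$ and $L+1/\lam$. For these constants, the last term of \eqref{def:Q} is the largest and equals the displayed ratio. Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

Our last result concerns objectives that are not strongly convex. Let $\omega$ be a proper, closed, $1$-strongly convex function with $\min\omega=0$. Let $f$ be convex and $L$-smooth, and suppose that $x^\circ$ minimizes $f$ over $\dom\omega$, with $\omega(x^\circ)\le D$. A \emph{coupled mirror method} learns about $(f,\omega)$ only through queries $z$, which return $x=\nabla\omega^*(z)$, $f(x)$, $\omega(x)$, and $\nabla f(x)$. It outputs a point $\hat x\in\dom\omega$.

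\begin{theorem}\label{thm:mirror}
For $N\ge2$ and in sufficiently high dimension, the smallest worst-case value of $f(\hat x)-f(x^\circ)$ over deterministic coupled mirror methods with $N$ queries is $\Theta(LD/N^{4/3})$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} For any $\lam>0$, split $f+\omega/\lam$ into the smooth part $f+\|\cdot\|^2/(2\lam)$ and $h=(\omega-\frac12\|\cdot\|^2)/\lam$. Then $P=\nabla\omega^*$ for every $\lam$, and (A1) holds with constants $1/\lam$ and $L+1/\lam$. For $x=P(z)$, define
\[
R(z)=\omega(x^\circ)-\omega(x)+\inner z{x-x^\circ}-\tfrac12\|x-x^\circ\|^2,\qquad A_\lam(z)=\lam[f(x)-f(x^\circ)]+\omega(x)+R(z).
\]
The three terms of $A_\lam$ are nonnegative, so $A_{2\lam}\le2A_\lam$. Let $\bar x=P(0)$ be the minimizer of $\omega$, so that $\|\cdot-\bar x\|^2\le2\omega$.

Start with $\lam=1/(2L)$ and $z=-\lam\nabla f(\bar x)$. Since $f(x)-f(x^\circ)\le\inner{\nabla f(\bar x)}{x-x^\circ}+\frac L2\|x-\bar x\|^2$, we get $A_\lam(z)\le D+\frac14\|x-\bar x\|^2\le D+\frac12A_\lam(z)$. Thus two queries give $A_\lam(z)\le2D$.

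Now suppose that $A_\lam(z_0)\le8D$. Run DPM from $z_0$, write $z_k=x_k+\lam u_k$, and take $x^\circ$ as the comparison point in Section~\ref{sec:analysis}. For the present constants, \eqref{def:par} gives $\tau\gamma=\eta/2$. Moreover,
\[
\lam B_k=R(z_k),\qquad \lam F_k=A_\lam(z_k)-R(z_k)-\omega(x^\circ),\qquad \|d_0\|^2\le4\omega(x_0)+4D\le36D.
\]
By \eqref{def:E} and \eqref{ineq:sandwich},
\[
\frac\lam\eta\cE_0\le\frac13\|d_0\|^2+A_\lam(z_0)\le20D,\qquad \frac\lam\eta\cE_K\ge\frac12A_\lam(z_K)-D.
\]
Proposition~\ref{prop:E} therefore gives $A_\lam(z_K)\le4D$ once $(1+\tau)^K\ge20$. This takes $\cO((1+\lam L)^{3/4})$ queries. Since $A_{2\lam}(z_K)\le8D$, we can double $\lam$ and repeat. The costs grow geometrically, so the error $4D/\lam$ is reached after $\cO((\lam L)^{3/4})$ queries in total. This is the rate $\cO(LD/N^{4/3})$.

\emph{Lower bound.} Let $m\ge2$ be the least integer with $m^3\ge N$. Take the long-step instance of Lemma~\ref{lem:inst} with $\lam=\mu=1$ and $\kappa=16m^4$, so that $T=m^3$ and $\ell=\kappa-1$. Let $n=m+N+T$. Use the objective $\Phi_\ell(W^\top\cdot)$ and the function $\omega=h(W^\top\cdot)+\frac12\|\cdot\|^2$. A mirror query then carries the same information as a query to the rotated pair of Lemma~\ref{lem:rot}, so $W$ can be chosen with $W^\top\hat x\in V_{m+N}$.

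We have $\min\omega=-G(0)=0$. The point $x^\circ=Wa$ attains the minimal objective value $0$. Since $P(2a)=a$, we have $\omega(x^\circ)=G^*(a)=2\|a\|^2-G(2a)\le2T$. In \eqref{def:Phi}, choose $c_i=a_i$ for $i>m+N$ and $c_i=0$ otherwise. Together with \eqref{ineq:tail} and $N\le T$, this gives
\[
\Phi_\ell(W^\top\hat x)\ge\frac12\sum_{i>m+N}a_i^2\ge2^{-13}T\ge2^{-18}\,\frac{\ell\cdot2T}{m^4}.
\]
Since $m^3\le8N$, the claim holds for $(L,D)=(\ell,2T)$. Dilating the space and rescaling the objective gives all other values.
\end{proof}

\section{Conclusions}\label{sec:concl}

We determined, for every prox stepsize, the deterministic complexity of methods that evaluate gradients only at outputs of one fixed proximal mapping. Such methods accelerate fully up to the stepsize $1/\sqrt{\mu L}$, and beyond it their cost grows like $\sqrt\lam$. For the subproblem solver of \cite{liang}, the best possible dependence on the condition number is $\kappa^{3/4}$. Reaching $\sqrt\kappa$ requires either a shorter prox step or gradients at other points.

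Several questions remain open. Our lower bound does not treat general randomized methods, nor methods that may use every stepsize above a given $\lam$. Our stochastic guarantee holds in expectation and uses the values of $\mu$, $L$, and $\sigma$, so high-probability and adaptive versions would be useful. Finally, DPM has an inner loop when $\lam$ is long, and we do not know whether a single-loop method attains the exponent $3/4$.

\begin{thebibliography}{99}\small
\bibitem{aguirre} J.~M. Aguirre and D.~M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.
\bibitem{amr} H.~Attouch, P.-E. Maing\'e, and P.~Redont. A second-order differential system with Hessian-driven damping; application to non-elastic shock laws. \emph{Differ. Equ. Appl.}, 4, 2012.
\bibitem{apr} H.~Attouch, J.~Peypouquet, and P.~Redont. A dynamical approach to an inertial forward-backward algorithm for convex minimization. \emph{SIAM J. Optim.}, 24, 2014.
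\bibitem{bbt} H.~H. Bauschke, J.~Bolte, and M.~Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. \emph{Math. Oper. Res.}, 42, 2017.
\bibitem{beck} A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2, 2009.
\bibitem{bok} J.~Bok and J.~M. Altschuler. Optimized methods for composite optimization: a reduction perspective. arXiv:2506.23756, 2025.
\bibitem{carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.
\bibitem{dragomir} R.-A. Dragomir, A.~B. Taylor, A.~d'Aspremont, and J.~Bolte. Optimal complexity and certification of Bregman first-order methods. \emph{Math. Program.}, 194, 2022.
\bibitem{garber} D.~Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423, 2026.
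\bibitem{guzman} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 31, 2015.
\bibitem{kim} D.~Kim and J.~A. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. \emph{J. Optim. Theory Appl.}, 188, 2021.
\bibitem{lanzhou} G.~Lan and Y.~Zhou. An optimal randomized incremental gradient method. \emph{Math. Program.}, 171, 2018.
\bibitem{liang} J.~Liang. Variance reduction and low sample complexity in stochastic optimization via proximal point method. arXiv preprint, February 2024, revised December 2025.
\bibitem{mai} V.~V. Mai and M.~Johansson. Anderson acceleration of proximal gradient methods. In \emph{ICML}, 2020.
\bibitem{ny} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{nesterov} Y.~Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.}, 103, 2005.
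\bibitem{nggd} Y.~Nesterov, A.~Gasnikov, S.~Guminov, and P.~Dvurechensky. Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. \emph{Optim. Methods Softw.}, 36, 2021.
\bibitem{qiu} J.~Qiu, L.~Jiang, and A.~Milzarek. A normal map-based proximal stochastic gradient method: convergence and identification properties. arXiv:2305.05828.
\bibitem{robinson} S.~M. Robinson. Normal maps induced by linear transformations. \emph{Math. Oper. Res.}, 17, 1992.
\bibitem{roth} A.~Roth, J.~Ullman, and Z.~S. Wu. Watch and learn: optimizing from revealed preferences feedback. In \emph{STOC}, 2016.
\bibitem{solodov} M.~V. Solodov and B.~F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. \emph{Set-Valued Anal.}, 7, 1999.
\bibitem{taylor} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur. Exact worst-case performance of first-order methods for composite convex optimization. \emph{SIAM J. Optim.}, 27, 2017.
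\bibitem{upadhyaya} M.~Upadhyaya, D.~Berg Thomsen, A.~Dieuleveut, and A.~B. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929, 2026.
\end{thebibliography}

\appendix

\section{Technical Results}\label{sec:tech}

The three results below are standard, and we record them in the form used above. The concatenation in the first one was observed in \cite{nggd}.

\begin{lemma}\label{lem:ogm}
Let $\Psi$ be convex and $1$-smooth with minimizer $\hat z$. There is a method with fixed coefficients that starts at $z^0$, evaluates $2I$ gradients, and returns $z$ with $\|\nabla\Psi(z)\|\le3\|z^0-\hat z\|/I^2$.
\end{lemma}

\begin{proof}
After $I$ steps, the fast gradient method returns $z'$ with $\Psi(z')-\Psi(\hat z)\le2\|z^0-\hat z\|^2/(I+1)^2$ \cite[Theorem 4.4]{beck}. After $I$ further steps from $z'$, the method OGM-G returns $z$ with $\|\nabla\Psi(z)\|^2\le4(\Psi(z')-\Psi(\hat z))/(I+1)^2$ \cite[Theorem 6.1]{kim}. Combine the two bounds.
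\end{proof}

The second is the resisting rotation of \cite{ny,carmon}, adapted to coupled queries.

\begin{lemma}\label{lem:rot}
Let $(f,h)$ on $\R^n$ satisfy (A1), (A2), and property (a) of Lemma~\ref{lem:inst}, where $n\ge m+N+1$. Let $d\ge n+N+1$. For $W\in\R^{d\times n}$ with orthonormal columns, define
\[
f_W(x)=f(W^\top x)+\frac\mu2\big(\|x\|^2-\|W^\top x\|^2\big),\qquad h_W(x)=h(W^\top x).
\]
This pair satisfies (A1) and (A2), has solution $Wx_*$, and has the same $\Delta_0$ for $z_0=0$. For every deterministic coupled method with $N$ queries, there is a $W$ for which the output satisfies $W^\top\hat x\in V_{m+N}$.
\end{lemma}

\begin{proof}
The first assertions follow by decomposing $\R^d$ into the range of $W$ and its orthogonal complement. The same decomposition shows that a query $z$, with $y=W^\top z$, returns
\begin{equation}\label{eq:ans}
x=z+W\big(P(y)-y\big),\qquad \nabla f_W(x)=\mu x+W\big(\nabla f(P(y))-\mu P(y)\big),
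\end{equation}
together with function values determined by $x$ and $P(y)$.

Fix the first $m$ columns of $W$ arbitrarily. When the $t$-th query $z^t$ is made, choose column $m+t$ to be a unit vector orthogonal to the earlier columns and to $z^1,\ldots,z^t$. All later columns will also be orthogonal to $z^t$. Hence $W^\top z^t$ is already determined and lies in $V_{m+t-1}$. By property (a), the answer \eqref{eq:ans} depends only on the first $m+t$ columns, so it is consistent with all later choices. Once $\hat x$ is known, choose the remaining columns orthogonal to all queries and to $\hat x$. This is possible because $d\ge n+N+1$.
\end{proof}

The third is the estimate-sequence argument of \cite{nesterov}. It shows that moving the gradient in \eqref{eq:PSS} to an averaged point restores full acceleration at the same $\lam$. The exponent $3/4$ is therefore not caused by the fixed stepsize alone.

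\begin{lemma}\label{lem:avg}
Let $\psi=h+\|\cdot-\bar z\|^2/(2\lam)$, let $\Gamma\le f$ be affine, and let $x=P(\bar z-\lam\nabla\Gamma)$ be the minimizer of $\Gamma+\psi$. For $y\in\dom h$, set $t=(f+\psi)(y)-(\Gamma+\psi)(x)$, which bounds the gap of $y$ in \eqref{eq:sub}. Let $\alpha\in(0,1)$, let $l$ be the linearization of $f$ at $\tilde y=\alpha y+(1-\alpha)x$, and set
\[
\Gamma^+=\alpha\Gamma+(1-\alpha)l,\qquad x^+=P(\bar z-\lam\nabla\Gamma^+),\qquad y^+=\alpha y+(1-\alpha)x^+.
\]
If $(1-\alpha)^2\lam L\le\alpha$, then $(f+\psi)(y^+)-(\Gamma^++\psi)(x^+)\le\alpha t$.
\end{lemma}

\begin{proof}
We use the strong convexity of $\Gamma+\psi$, the bound $l\le f$, and $y^+-\tilde y=(1-\alpha)(x^+-x)$:
\begin{align*}
(\Gamma^++\psi)(x^+)&\ge\alpha\Big[(l+\psi)(y)-t+\frac{\|x^+-x\|^2}{2\lam}\Big]+(1-\alpha)(l+\psi)(x^+)\\
&\ge(l+\psi)(y^+)+\frac L2\|y^+-\tilde y\|^2-\alpha t\ \ge\ (f+\psi)(y^+)-\alpha t.\qedhere
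\end{align*}
\end{proof}

\end{document}
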